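\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\title[Optimal harvesting and Maxwell's rule]{Optimal harvesting and Maxwell's rule for a bistable logistic model with grazing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study the maximization of the payoff $\int_\Omega (hu-B_1h-B_2h^2)\dx$ over time-independent efforts $0\le h(x)\le H$, subject to
\[
-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-h(x)u\Big]\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\eta}+qu=0\ \text{ on }\partial\Omega,
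\]
when this problem may have several stable solutions. For all values of the parameters, an optimal state with positive payoff is linearly stable. Suppose further that $cK>8$, that the effort given by Maxwell's equal area rule is positive, and that $B_1$ satisfies an explicit condition, which holds whenever $B_1>0$ and $K$ is large. We prove that every control earning more than an explicit amount $j_M$ per unit volume admits a second, depleted steady state, however the reserves are arranged. If the stock is initially healthy on a nonempty open set $D$ with $|\partial D|=0$ and collapsed elsewhere, the best long-run payoff tends to $j_+|D|+j_M|\Omega\setminus D|$ as $\lambda\to\infty$, where $j_+$ is the optimum of the non-spatial model. In dimensions $N\ge2$ the condition on $B_1$ cannot be dropped: for some parameters, striped controls do strictly better.
\end{abstract}
\maketitle

\noindent{\bf Keywords:} Optimal control, Grazing and harvesting, Alternative stable states, Maxwell point, Marine reserves

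\section{Introduction}\label{s1}
\noindent Throughout, $\Omega$ is a bounded $C^2$ domain in $\mathbb R^N$, $N\ge1$. We are concerned with the harvesting of a population whose steady states are the bounded nonnegative solutions of
\begin{equation}\label{main}
\left\{
\begin{aligned}
&-\Delta u=\lambda[f(u)-h(x)u] &&\text{in }\Omega,\\
&\frac{\partial u}{\partial\eta}+qu=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\qquad f(s)=sg(s),\quad g(s)=1-\frac sK-\frac{cs}{1+s^2}.
\end{equation}
The constants $\lambda,K,c,q$ are positive. The function $f$ is the classical model of logistic growth under grazing or predation (see \cite{NM}, \cite{May}, \cite{LAW}). The effort $h$ ranges over $U=\{h\in L^\infty(\Omega):0\le h\le H\}$, with $0<H<1$, and the payoff is
\[
J(h,u)=\int_\Omega P(h,u)\dx,\qquad P(\alpha,s)=\alpha s-C(\alpha),\qquad C(\alpha)=B_1\alpha+B_2\alpha^2,\quad B_1,B_2\ge0.
\]

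For $c=0$, problems of this kind were treated by Ca\~nada, G\'amez and Montero \cite{CGM}, Neubert \cite{Neu}, Ding and Lenhart \cite{DL}, and Mazari and Ruiz-Balet \cite{MR}. Mallick, Ardra and Sasi \cite{MAS} included the grazing term. They take $c<2(1-H)$ and $K,\lambda$ large, so that each $h\in U$ has a single positive steady state, and they obtain an optimal control and an optimality system in that range. The grazing model, however, owes its place in ecology to its multiple stable states. Once these are allowed, one wants to know whether the most profitable harvest brings the stock to a tipping point, and how much can be earned if the stock must be able to recover from a collapse.

For a \emph{constant} effort it is classical that an equal area rule decides which stable state invades the other (see \cite{FM}, \cite{AW}). The importance of this Maxwell point for resilience was pointed out in \cite{LNS}. It is also known that reserves can improve resilience (see \cite{BB}, \cite{TM}) and start an invasion \cite{DPS}, and the control of bistable fronts is studied in \cite{BCS} and \cite{KMR}. One may therefore hope that a suitable network of reserves permits recovery at a higher profit than the Maxwell effort does. We show that, under a mild condition on the cost, no measurable $h$ achieves this. We know of no earlier bound of this type.

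Our first result needs no restriction on the parameters. Let $\sigma_1(V)$ be the principal eigenvalue of $-\Delta+V$ under the Robin condition, and let $\lambda_1=\sigma_1(0)$.

\begin{theorem}\label{T1}
The functional $J$ attains its maximum over the pairs $(h,u)$ with $h\in U$ and $u$ a solution of \eqref{main}. If the maximum is positive, every maximizing pair has the following properties.
\begin{enumerate}[(i)]
\item $\sigma_1(\lambda(h-f'(u)))>0$.
\item Let $p$ solve $-\Delta p+\lambda(h-f'(u))p=\lambda h$ in $\Omega$, $\frac{\partial p}{\partial\eta}+qp=0$ on $\partial\Omega$. For a.e.\ $x$, the number $h(x)$ maximizes $\alpha u(1-p)-C(\alpha)$ over $[0,H]$. Thus, if $B_2>0$,
\[
h=\min\Big\{H,\max\Big\{0,\frac{u(1-p)-B_1}{2B_2}\Big\}\Big\}.
\]
\item $\sigma_1(-\lambda f'(u))\ge0$, with strict inequality if $B_1+B_2>0$.
\end{enumerate}
\end{theorem}

\noindent So the optimum never lies at a fold. When harvesting has a cost, it stays stable even if the catch $hu$ is held fixed instead of the effort.

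To discuss large disturbances we need some notation. For $\alpha<1$ let $u^-(\alpha)\le u^+(\alpha)$ be the smallest and largest positive roots of $g=\alpha$. The optimum of the non-spatial model is
\begin{equation}\label{jplus}
j_+=\max_{0\le\alpha\le H}P(\alpha,u^+(\alpha)).
\end{equation}
If $cK\le8$, then $g$ is decreasing and there is no bistability. If $cK>8$, then $g$ has exactly two positive critical points, a local minimum $s_1<\sqrt3$ and a local maximum $s_2>\sqrt3$. In this case the \emph{Maxwell effort} is the unique $\alpha_M\in(g(s_1),g(s_2))$ such that
\[
\int_a^b\big(f(s)-\alpha_Ms\big)\ds=0,\qquad a:=u^-(\alpha_M),\quad b:=u^+(\alpha_M).
\]
Put $u_M(\alpha)=u^+(\alpha)$ for $\alpha<\alpha_M$ and $u_M(\alpha)=u^-(\alpha)$ for $\alpha\ge\alpha_M$, and let
\begin{equation}\label{jM}
j_M=\sup_{0\le\alpha\le H}P(\alpha,u_M(\alpha))\le j_+.
\end{equation}
We will use two hypotheses.

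\smallskip
\noindent{\bf (M):} $cK>8$ and $\alpha_M>0$.

\noindent{\bf (A):} $\alpha_M>H$ or $B_1\ge a^2/b$.
\smallskip

\noindent Hypothesis (M) says that without harvesting the high state is able to spread. Hypothesis (A) holds for every $c$ if $(1-H)B_1K\ge9$, and for all $c$ and $K$ if $B_1\ge\sqrt3$ (see Remark \ref{rA}). It also holds if $B_1\ge a$, that is, if a collapsed stock is not worth harvesting. With $F(s)=\int_0^sf$, the energy of \eqref{main} is
\[
E_h(v)=\frac1{2\lambda}\int_\Omega|\nabla v|^2\dx+\frac q{2\lambda}\int_{\partial\Omega}v^2\ds+\int_\Omega\Big(\frac{hv^2}2-F(v)\Big)\dx .
\]
The next theorem is valid for every $\lambda$, $q$ and $\Omega$.

\begin{theorem}\label{T2}
Let $h\in U$ and let $u$ solve \eqref{main}.
\begin{enumerate}[(i)]
\item $J(h,u)\le j_+|\Omega|$.
\item Assume {\rm(M)} and {\rm(A)}. If $J(h,u)>j_M|\Omega|$, then for the same $h$ there is a solution $v\le u$ with $E_h(v)<E_h(u)$ and $J(h,v)\le j_M|\Omega|$. This solution is positive if $\lambda>\lambda_1/(1-H)$.
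\end{enumerate}
\end{theorem}

\noindent In other words, a state that earns more than $j_M|\Omega|$ is at best metastable. This allows us to determine how much can be earned while keeping the uniqueness property on which \cite{MAS} is based. Let $U_\lambda$ be the set of $h\in U$ for which \eqref{main} has exactly one positive solution $u_h$.

\begin{theorem}\label{T3}
Let $cK>8$ and $g(s_1)>0$, so that $f$ has only one positive zero. If $\alpha_M>H$ or $B_1\ge a$, then
\[
\lim_{\lambda\to\infty}\ \sup_{h\in U_\lambda}J(h,u_h)=j_M|\Omega|.
\]
\end{theorem}

When there are several steady states, the payoff of a control depends on the initial stock $u_0$. Let $u(t)$ solve
\begin{equation}\label{par}
u_t=\lambda^{-1}\Delta u+f(u)-h(x)u\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\eta}+qu=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0,
\end{equation}
and define
\[
J_\infty(h)=\limsup_{t\to\infty}J(h,u(t)),\qquad V_\lambda=\sup_{h\in U}J_\infty(h).
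\]
We consider a stock that is healthy in one part of the habitat and collapsed in the rest.

\smallskip
\noindent{\bf (I):} $D\subset\Omega$ is open and nonempty, and $|\partial D|=0$. The function $u_0$ is measurable, $s_2\le u_0\le K$ in $D$, and $0\le u_0\le u^-(H)$ in $\Omega\setminus D$.
\smallskip

\noindent Our main result solves this control problem in the limit of slow diffusion.

\begin{theorem}\label{T4}
Assume {\rm(M)}, {\rm(A)} and {\rm(I)}. Then
\begin{equation}\label{limit}
\lim_{\lambda\to\infty}V_\lambda=j_+|D|+j_M|\Omega\setminus D|.
\end{equation}
Suppose in addition that $B_2>0$, and that all maximizing sequences in \eqref{jplus} converge to one number $\alpha_+$ and all those in \eqref{jM} to one number $\alpha_0$. If $V_\lambda-J_\infty(h_\lambda)\to0$, then $h_\lambda\to\alpha_+\mathbf 1_D+\alpha_0\mathbf 1_{\Omega\setminus D}$ in $L^2(\Omega)$.
\end{theorem}

\noindent The value \eqref{limit} is approached by two constant efforts separated by a thin reserve along $\partial D$. The reserve shields $D$ and supplies the front that recolonizes the rest. The loss $j_+-j_M$ can exceed half of $j_+$ (see Remark \ref{rK}). Finally, we show that \eqref{limit} does not follow from bistability alone.

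\begin{theorem}\label{T5}
Let $N\ge2$ and $B_1=B_2=0$. There are $c,K,H$ satisfying {\rm(M)} such that, whenever {\rm(I)} holds and $|\Omega\setminus D|>0$,
\[
\liminf_{\lambda\to\infty}V_\lambda>j_+|D|+j_M|\Omega\setminus D|.
\]
\end{theorem}

\noindent When (A) fails we obtain only the bounds of Remark \ref{rErr}. As in \cite{MAS}, all controls are independent of time.

Theorem \ref{T1} is proved in Section \ref{s2}. Section \ref{s3} contains the main new step, a pointwise inequality that combines the state equation with an energy comparison, and the proof of Theorem \ref{T2}. Theorems \ref{T3}, \ref{T4} and \ref{T5} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}.

\section{Existence of an optimal control and the optimality system}\label{s2}
\noindent From now on $\eps=\lambda^{-1/2}$ and $r_0=u^+(0)<K$. We use the following standard facts (see \cite{Am} and \cite[Theorem I.2.4]{St}). A solution of \eqref{main} is at most $K$, belongs to $W^{2,r}(\Omega)$ for all $r<\infty$, and is either zero or positive on $\overline\Omega$. Constants not less than $r_0$ are supersolutions, and there is a maximal solution. Between an ordered pair of bounded weak sub- and supersolutions the energy attains its minimum, and every minimizer is a solution. The last statement also holds under Dirichlet or Neumann conditions.

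\medskip
\noindent{\bf Proof of Theorem \ref{T1}.}
Along a subsequence of a maximizing sequence, $h_n\to h$ weakly$^*$ in $L^\infty$ and, by the $W^{2,r}$ estimates, $u_n\to u$ in $C^1(\overline\Omega)$. The limit solves \eqref{main}, and it is a maximizer because $C$ is convex. Assume that the maximum is positive. Then $h\not\equiv0$ and $u>0$ on $\overline\Omega$. Since every bounded nonnegative subsolution lies below a solution,
\begin{equation}\label{subopt}
J(k,v)\le J(h,u)\quad\text{whenever $k\in U$ and $v\ge0$ is a bounded subsolution for the effort $k$.}
\end{equation}

(i) Let $L=-\eps^2\Delta+h-f'(u)$ with the Robin condition, and let $L\phi=\sigma\phi$ with $\phi>0$ on $\overline\Omega$. If $\sigma<0$, then $u+\tau\phi$ is a subsolution for $h$ when $\tau>0$ is small, contrary to \eqref{subopt}.

Suppose that $\sigma=0$. Fix $A>\|f''(u)\phi^2\|_\infty$, and define $M>0$ by $M\int_\Omega hu\phi\dx=A\int_\Omega\phi\dx$. By the Fredholm alternative, the Robin problem $Lz=Mhu-A$ has a bounded solution. For small $\tau>0$ put
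\[
v=u+\tau\phi+\tau^2z>0,\qquad k=(1-M\tau^2)h\in U.
\]
Then, uniformly in $\Omega$,
\[
-\eps^2\Delta v-f(v)+kv=\tau^2\Big(Lz-\tfrac12f''(u)\phi^2-Mhu\Big)+O(\tau^3)\le-\tfrac12A\tau^2+O(\tau^3).
\]
So $v$ is a subsolution for $k$. But $J(k,v)=J(h,u)+\tau\int_\Omega h\phi\dx+O(\tau^2)$, which again contradicts \eqref{subopt}. Hence $\sigma>0$.

(ii) By (i), the problem $Lp=h$ has a unique solution, and $p>0$. Given $k\in U$, the implicit function theorem continues $u$ to a smooth branch of positive solutions for the efforts $h+t(k-h)$. Its derivative $\psi$ at $t=0$ solves $L\psi=-(k-h)u$, so $\int_\Omega h\psi\dx=-\int_\Omega(k-h)up\dx$. Differentiating $J$ along the branch, we get
\[
\int_\Omega(k-h)\big[u(1-p)-C'(h)\big]\dx\le0\qquad\text{for all }k\in U,
\]
which is equivalent to (ii).

(iii) By (ii), $u(1-p)\ge C'(h)$ where $h>0$. Thus $-\eps^2\Delta p-f'(u)p=h(1-p)\ge hC'(h)/u\ge0$. The last term is not identically zero if $B_1+B_2>0$. Now multiply by the positive eigenfunction associated with $\sigma_1(-\lambda f'(u))$ and integrate.\qed

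\section{Upper bounds for the payoff}\label{s3}
\noindent We use a verification argument in which the adjoint state is replaced by a function $\theta(u)$ of the density. Testing \eqref{main} with $\theta(u)$ produces the term $\theta'(u)|\nabla u|^2$, which has the right sign if $\theta$ is nondecreasing. This gives the bound $j_+$. To reach $j_M$ we let $\theta$ decrease, and compensate with the gradient term of the energy.

We begin with an observation. Let $s>0$, $\beta\in[0,H]$, $g(s)\le\beta$ and $\theta=(1-C'(\beta)/s)_+$. Then
\begin{equation}\label{obs}
P(\alpha,s)+\theta\,(f(s)-\alpha s)\le\max_{0\le\alpha'\le\beta}P(\alpha',s)\qquad\text{for all }\alpha\in[0,H].
\end{equation}
Indeed, if $\theta=0$, then $P(\cdot,s)$ is nonincreasing on $[\beta,H]$. If $\theta>0$, the left side equals $\alpha C'(\beta)-C(\alpha)+(s-C'(\beta))g(s)$, and this is at most $P(\beta,s)$ by the convexity of $C$.

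\begin{lemma}\label{Lplus}
There is a left continuous nondecreasing function $\theta:[0,K]\to[0,1]$ such that
\[
P(\alpha,s)+\theta(s)(f(s)-\alpha s)\le j_+\qquad\text{for all }\alpha\in[0,H],\ s\in[0,K].
\]
\end{lemma}
\begin{proof}
For $s\le u^+(H)$ put $\theta(s)=0$. The inequality holds because $s\le u^+(\alpha)$. For $s>u^+(H)$ put
\[
\beta(s)=\max\Big\{0,\max_{t\ge s}g(t)\Big\}\in[0,H],\qquad \theta(s)=\big(1-C'(\beta(s))/s\big)_+ .
\]
As $\beta$ is continuous and nonincreasing, $\theta$ is left continuous and nondecreasing. If $0<\alpha'\le\beta(s)$, then $s\le u^+(\alpha')$ and so $P(\alpha',s)\le j_+$. Also $P(0,s)=0\le j_+$. Now apply \eqref{obs}.
\end{proof}

Assume (M) for the rest of this section. We record three properties of the nonlinearity. First, $g''(s)=2cs(3-s^2)/(1+s^2)^3$, so
\begin{equation}\label{signs}
g>0,\quad g'<0,\quad g''<0,\quad f''=2g'+sg''<0\qquad\text{on }(s_2,r_0).
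\end{equation}
Note that $a<s_1<s_2<b<r_0$. Second, by the equal area rule,
\begin{equation}\label{area}
F(s)-F(a)\le\tfrac12\alpha_M(s^2-a^2)\quad\text{for }s\ge0,\quad\text{with equality only at }s=a,b.
\end{equation}
Third, for $0\le\alpha<g(s_2)$ we have
\begin{equation}\label{der}
\frac{\mathrm d}{\mathrm d\alpha}P(\alpha,u^+(\alpha))=R(u^+(\alpha))-C'(\alpha),\qquad R:=\frac{f'}{g'}=s+\frac g{g'}.
\end{equation}
By \eqref{signs}, $R'=2-gg''/(g')^2>0$ on $(s_2,r_0)$. Hence $P(\alpha,u^+(\alpha))$ is concave on $[0,g(s_2)]$, and its derivative tends to $-\infty$ at $g(s_2)$. Define
\[
W(\alpha,s)=\int_a^{\max\{s,a\}}(f(t)-\alpha t)\dt .
\]

\begin{proposition}\label{key}
Assume {\rm(M)} and {\rm(A)}. There are $\mu\ge0$ and a left continuous function $\theta:[0,K]\to[0,1]$ such that $\theta(s)+\frac\mu2(s-a)_+$ is nondecreasing and
\begin{equation}\label{calib}
P(\alpha,s)+\theta(s)(f(s)-\alpha s)+\mu W(\alpha,s)\le j_M\qquad\text{for all }\alpha\in[0,H],\ s\in[0,K].
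\end{equation}
\end{proposition}
\begin{proof}
Let $m=C'(\alpha_M)$. If $\alpha_M>H$, then $j_M=j_+$. If $\alpha_M\le H$, letting $\alpha\uparrow\alpha_M$ in \eqref{jM} gives
\begin{equation}\label{jMb}
P(\alpha_M,b)\le j_M.
\end{equation}
If moreover $R(b)\le m$, then $P(\alpha,u^+(\alpha))\le P(\alpha_M,b)$ on $[\alpha_M,g(s_2)]$ by concavity. Since $u^+=u^-$ beyond $g(s_2)$, we again have $j_M=j_+$. In both cases Lemma \ref{Lplus} gives the result with $\mu=0$.

It remains to treat the case $\alpha_M\le H$, $R(b)>m$.

\smallskip
\noindent{\bf Step 1: the multipliers.} Set
\[
\mu=\frac{2(R(b)-m)}{b^2-a^2}>0,\qquad m_0=m-\frac{\mu a^2}2=\frac{mb^2-a^2R(b)}{b^2-a^2}.
\]
We have $R(b)<b$, and (A) gives $m\ge B_1\ge a^2/b$. Hence $m_0\ge0$. This is the only use of (A). Let
\[
\rho(s)=1-\frac{m_0}s-\frac{\mu s}2,\qquad\text{so that}\qquad s\rho(s)=s-m-\frac\mu2(s^2-a^2).
\]
The function $\rho$ is concave, $\rho\le1$, $\rho'\ge-\mu/2$, $\rho(a)=1-m/a$, and $b\rho(b)=b-R(b)>0$. Define
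\[
\theta(s)=\begin{cases}0,&0\le s\le u^-(H),\\ \big(1-C'(g(s))/s\big)_+,&u^-(H)<s\le a,\\ \rho(s)_+,&a<s\le K.\end{cases}
\]
On $[u^-(H),a]$ the function $g$ decreases from $H$ to $\alpha_M$. So $\theta$ is nondecreasing on $[0,a]$ and $\theta(a)\le\rho(a)_+$. Thus $\theta$ has the required monotonicity, and it is left continuous.

\smallskip
\noindent{\bf Step 2: the range $s\le a$.} Here $W=0$. If $0\le\alpha'\le\min\{H,g(s)\}$, then $s\le u^-(\alpha')\le u_M(\alpha')$, so $P(\alpha',s)\le j_M$. This proves \eqref{calib} for $s\le u^-(H)$. For $u^-(H)<s\le a$ we combine it with \eqref{obs}, taking $\beta=g(s)$.

\smallskip
\noindent{\bf Step 3: reduction for $s>a$.} The left side of \eqref{calib} equals
\[
\alpha\big[m+s(\rho(s)-\theta(s))\big]-C(\alpha)+S(s),\qquad S(s):=\theta(s)f(s)+\mu(F(s)-F(a)).
\]
We have $\rho\le\theta$, and $\alpha m-C(\alpha)\le\alpha_Mm-C(\alpha_M)$ by convexity. In view of \eqref{jMb}, it suffices to prove
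\begin{equation}\label{Sgoal}
S(s)\le\alpha_M(b-m)\qquad\text{for }a<s\le K.
\end{equation}
By \eqref{area}, equality holds at $s=b$. Let $\widetilde S=\rho f+\mu(F-F(a))$, which equals $S$ where $\rho\ge0$. Differentiation gives
\begin{equation}\label{Sprime}
\widetilde S'=g+s\rho g'=f'-g'\Big(m_0+\frac{\mu s^2}2\Big).
\end{equation}
On $(s_2,r_0)$ we write this as
\[
\widetilde S'=s^2|g'|\Big(\frac{m_0}{s^2}+\frac\mu2-\frac{f'}{sf'-f}\Big),\qquad\text{where}\qquad\Big(\frac{f'}{sf'-f}\Big)'=-\frac{ff''}{(sf'-f)^2}>0 .
\]
The factor in parentheses is therefore strictly decreasing, and it vanishes at $b$ by the choice of $\mu$. Hence $\widetilde S$ increases on $[s_2,b]$ and decreases on $[b,r_0]$.

\smallskip
\noindent{\bf Step 4: the range $s\ge b$.} On $[b,r_0)$ we have $\widetilde S'\le0$, $g>0$ and $g'<0$, so \eqref{Sprime} forces $\rho>0$. Thus $S=\widetilde S\le S(b)$ on $[b,r_0]$. Beyond $r_0$ we have $f<0$, and so $S\le\mu(F(r_0)-F(a))=S(r_0)$.

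\smallskip
\noindent{\bf Step 5: the range $a<s<b$.} There are three cases.

If $\rho(s)\le0$, then \eqref{area} and $\rho(b)>0$ give $S(s)\le\frac\mu2\alpha_M(b^2-a^2)\le\alpha_M(b-m)$.

If $\rho(s)>0$ and $g(s)\le\alpha_M$, then \eqref{area} gives
\[
S(s)\le\alpha_M\Big[s\rho(s)+\frac\mu2(s^2-a^2)\Big]=\alpha_M(s-m)\le\alpha_M(b-m).
\]

Finally let $\rho(s)>0$ and $g(s)>\alpha_M$. Then $s>s_1$ and $g\ge\alpha_M>0$ on $[s,b]$. By concavity, $\rho>0$ on $[s,b]$. If $s<s_2$, then $g'\ge0$ on $[s,s_2]$, so $\widetilde S'>0$ there by \eqref{Sprime}. Together with Step 3, this shows that $S=\widetilde S$ increases on $[s,b]$. So \eqref{Sgoal} holds in all cases.
\end{proof}

\begin{lemma}\label{test}
Let $\mu\ge0$, and let $\theta:[0,K]\to[0,1]$ be left continuous with $\theta(s)+\frac\mu2(s-a)_+$ nondecreasing. Let $v\in H^1(\Omega)$, $0\le v\le K$. Suppose either that $v$ solves \eqref{main} and $\zeta\equiv1$, or that $v$ solves the differential equation in an open set $O\subset\Omega$ and $0\le\zeta\in C_c^\infty(O)$. Then
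\[
\int_\Omega\zeta\,\theta(v)(f(v)-hv)\dx\ge-\frac{\mu\eps^2}2\int_{\{v>a\}}\zeta|\nabla v|^2\dx-\eps^2\int_\Omega|\nabla v||\nabla\zeta|\dx .
\]
When $\mu=0$, neither $a$ nor {\rm(M)} plays any role.
\end{lemma}
\begin{proof}
Let $\Theta(s)=\theta(s)+\frac\mu2(s-a)_+$, extended by $\Theta(0)$ for $s<0$. The functions
\[
\theta_n(s)=n\int_{s-1/n}^s\Theta(t)\dt-\frac\mu2(s-a)_+
\]
are Lipschitz and uniformly bounded, and they converge to $\theta$ at every point. They satisfy $\theta_n'\ge-\frac\mu2\mathbf 1_{\{s>a\}}$. Test the equation with $\zeta\theta_n(v)$, use this lower bound, and let $n\to\infty$. The boundary term converges to $\eps^2q\int_{\partial\Omega}\zeta\theta(v)v\ds\ge0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}.}
For (i), integrate the inequality of Lemma \ref{Lplus} with $(\alpha,s)=(h,u)$ and apply Lemma \ref{test} with $\mu=0$.

For (ii), let $v$ be any minimizer of $E_h$ among the functions between $0$ and $u$. Then $v$ solves \eqref{main}. The inequality $E_h(v)\le E_h(\min\{v,a\})$ gives
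\[
\int_\Omega W(h,v)\dx\ge\frac{\eps^2}2\int_{\{v>a\}}|\nabla v|^2\dx .
\]
Take $\theta,\mu$ from Proposition \ref{key}. By Lemma \ref{test}, $\int_\Omega[\theta(v)(f(v)-hv)+\mu W(h,v)]\dx\ge0$. Hence \eqref{calib} yields $J(h,v)\le j_M|\Omega|$. In particular $u$ is not such a minimizer, so $E_h(v)<E_h(u)$. If $\lambda(1-H)>\lambda_1$, small positive multiples of the first Robin eigenfunction lie below $u$ and have negative energy, so $v\not\equiv0$.\qed

\begin{remark}\label{rA}
Put $\ell=K(1-\alpha_M)$. The three roots of $g=\alpha_M$ solve $s^3-\ell s^2+(1+cK)s-\ell=0$, so $\ell/3<b<\ell$. Since $a<\sqrt3<b$, we always have $a^2/b<\sqrt3$, and $a^2/b<9/(K(1-H))$ when $\alpha_M\le H$. This gives the sufficient conditions for (A) stated in the introduction. Moreover, \eqref{area} with $s=\ell$ gives
\[
\frac{\ell^3}6-cK\ell\le K\int_0^\ell(f(t)-\alpha_Mt)\dt\le K\int_0^a(f(t)-\alpha_Mt)\dt\le\frac{3\ell}2,
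\]
and hence
\begin{equation}\label{ell}
\ell^2\le6cK+9.
\end{equation}
\end{remark}

\begin{remark}\label{rK}
Fix $H\ge\frac12$, $B_1>0$, $B_2\ge0$ and $\gamma\in(\frac1{12},\frac3{16})$, and let $c=\gamma K$ with $K\to\infty$. Then $f(Kx)/K\to x-x^2-\gamma$ for $x>0$, and the equal area rule gives $b/K\to\sqrt{3\gamma}$ and $\alpha_M\to1-4\sqrt{\gamma/3}$. So (M) and (A) hold for large $K$, and
\[
j_+/K\to\tfrac14-\gamma,\qquad j_M/K\to\sqrt{3\gamma}-4\gamma .
\]
For $\gamma=\frac16$ these limits are approximately $0.083$ and $0.040$.
\end{remark}

\section{Controls with a unique positive solution}\label{s4}
\noindent Our lower bounds rest on sliding compactly supported subsolutions. This technique is classical (see \cite{AW}, \cite{CS}), and we recall it in the form that we need.

\begin{lemma}\label{bump}
Assume {\rm(M)}. Let $\alpha\in[0,H]$ and $0<s<u_M(\alpha)$. There are a ball $O$ containing the origin and a solution of $-\Delta\varphi=f(\varphi)-\alpha\varphi$ in $O$, $\varphi=0$ on $\partial O$, such that $\varphi\ge0$, $\max\varphi<u_M(\alpha)$ and $\varphi(0)>s$.
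\end{lemma}
\begin{proof}
Let $z=u_M(\alpha)$ and $\Phi(t)=\alpha t^2/2-F(t)$. Then $z$ is the only minimizer of $\Phi$ on $[0,z]$. For $\alpha\ge\alpha_M$ this holds because $\Phi$ decreases on $[0,z]$. For $\alpha<\alpha_M$, \eqref{area} gives $\Phi>\Phi(b)$ on $[0,b)$, and $\Phi$ decreases on $[b,z]$.

On a ball $O$ of radius $r$, minimize $\int_O(\frac12|\nabla\varphi|^2+\Phi(\varphi))\dx$ over $\varphi\in H^1_0(O)$ with $0\le\varphi\le z$. The minimizer is a solution, and $\max\varphi<z$ by the strong maximum principle. Comparison with a cutoff of the constant $z$ shows that its energy is at most $\Phi(z)|O|+Mr^{N-1}$, with $M$ independent of $r\ge1$. Thus $\max\varphi>s$ for large $r$. It remains to translate $O$.
\end{proof}

More generally, let $O$ be a ball or a cube, let $k\in L^\infty(O)$, and let $\varphi\in H^1_0(O)\cap C(\overline O)$ be a nonnegative solution of $-\Delta\varphi=f(\varphi)-k\varphi$. Put $\varphi_y(x)=\varphi((x-y)/\eps)$, extended by zero. We call $y$ \emph{admissible} if $y+\eps\overline O\subset\Omega$ and $h(x)\le k((x-y)/\eps)$ in $y+\eps O$. In that case $\varphi_y$ is a weak subsolution of \eqref{main}.

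\begin{lemma}\label{slide}
Let $w$ be a positive solution of \eqref{main}, and let $Y$ be a connected set of admissible points. If $w\ge\varphi_y$ for one $y\in Y$, then $w\ge\varphi_y$ for all $y\in Y$.
\end{lemma}
\begin{proof}
The set of such $y$ is closed in $Y$. It is also open, since $w\ge\varphi_y$ implies $w>\varphi_y$ on $y+\eps\overline O$ by the strong maximum principle.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}.}
The hypotheses imply (M) and (A). By Theorem \ref{T2}(ii), $J(h,u_h)\le j_M|\Omega|$ for all $h\in U_\lambda$ once $\lambda>\lambda_1/(1-H)$.

Efforts in $[\alpha_M,H]$, if there are any, contribute nonpositive values to \eqref{jM}. So $j_M$ is approached by efforts $\alpha\in[0,H]$ with $\alpha<\alpha_M$. Fix such an $\alpha$, a number $s\in(s_2,u^+(\alpha))$, and $\varphi$ as in Lemma \ref{bump}. Let $O_0\subset\subset\Omega$ be a ball with center $x_0$, and put $h=\alpha\mathbf 1_{\Omega\setminus O_0}$. For $\lambda>\lambda_1/(1-H)$ a positive solution exists. Let $w$ be any one.

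Let $e$ be the first Dirichlet eigenfunction of $O_0$, with $e(x_0)=1$, and fix $s'\in(\max\varphi,r_0)$. Since $\min_{[0,s']}g>0$, for small $\eps$ all the functions $\tau e$ with $0<\tau\le s'$ are subsolutions in $O_0$. Increasing $\tau$ from $0$ and using the strong maximum principle, we get $w\ge s'e$. Hence $w\ge\varphi_{x_0}$ for small $\eps$. The set
\[
\Omega_\eps=\{y\in\Omega:\operatorname{dist}(y,\partial\Omega)>\eps\operatorname{diam}O\}
\]
is connected for small $\eps$, because $\partial\Omega$ is $C^2$. By Lemma \ref{slide},
\begin{equation}\label{inner}
w\ge\varphi_y\quad\text{and}\quad w(y)>s\qquad\text{for all }y\in\Omega_\eps .
\end{equation}

We claim that $w>s_2$ on $\overline\Omega$ for all small $\eps$ and all positive solutions $w$. If not, there are $\eps_n\to0$, positive solutions $w_n$, and points $x_n\notin\Omega_{\eps_n}$ with $w_n(x_n)\le s_2$. Dilate by $1/\eps_n$ about a boundary point nearest to $x_n$. The Robin coefficient becomes $\eps_nq$. By elliptic estimates up to the boundary, a subsequence converges locally uniformly to a solution $w_\infty$ of $-\Delta w_\infty=f(w_\infty)-\alpha w_\infty$ in a half-space, with the Neumann condition. This solution is at most $s_2$ at some point, and by \eqref{inner} it lies above a translate of $\varphi$. Its even reflection is a positive solution on $\mathbb R^N$. Sliding $\varphi$ as in Lemma \ref{slide} gives $w_\infty\ge\varphi(0)>s_2$ everywhere, a contradiction.

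Uniqueness now follows as in \cite{MAS}. If $\overline w$ is the maximal solution, Green's identity gives
\[
\int_\Omega w\overline w\,\big(g(w)-g(\overline w)\big)\dx=0.
\]
Since $g$ is strictly decreasing on $[s_2,\infty)$, we get $w=\overline w$. Thus $h\in U_\lambda$ for large $\lambda$, and \eqref{inner} gives $\liminf_{\lambda\to\infty}J(h,u_h)\ge P(\alpha,s)|\Omega\setminus O_0|$. Let $s\uparrow u^+(\alpha)$, shrink $O_0$, and take the supremum over $\alpha$.\qed

\begin{remark}
Fix $c<2$ and let $K\to\infty$. Then $g(s_1)\to1-c/2>0$, and $\alpha_M\to1$ by \eqref{ell}. So for large $K$, Theorem \ref{T3} applies with $j_M=j_+$. Thus uniqueness of the positive state costs nothing in the limit $\lambda\to\infty$ for every $c<2$, and not only for $c<2(1-H)$.
\end{remark}

\section{Optimal harvesting of a partly collapsed stock}\label{s5}
\noindent In this section (M) and (I) are in force, $\eps\le1$, and $G=\Omega\setminus\overline D$. The orbit $\{u(t):t\ge1\}$ of \eqref{par} is precompact in $C(\overline\Omega)$, and $E_h$ is a strict Lyapunov function. Hence the set $\omega(h)$ of its limit points is nonempty and compact, and it consists of solutions of \eqref{main} (see \cite[Section 4.3]{He}). In particular $J_\infty(h)=\max_{w\in\omega(h)}J(h,w)$.

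\begin{proposition}\label{upper}
Assume also {\rm(A)}. As $\lambda\to\infty$, uniformly in $h\in U$ and $w\in\omega(h)$,
\[
\int_DP(h,w)\dx\le j_+|D|+o(1),\qquad\int_GP(h,w)\dx\le j_M|G|+o(1).
\]
\end{proposition}
\begin{proof}
Below, $M$ denotes constants independent of $\eps$, $h$ and the cutoff $\zeta$. Testing \eqref{main} with $w$ gives $\eps^2\int_\Omega|\nabla w|^2\dx\le M$. Fix $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$. Lemmas \ref{Lplus} and \ref{test} give $\int\zeta P(h,w)\dx\le j_+\int\zeta\dx+O(\eps)$. Since $P$ is bounded and $\zeta$ can be taken close to $\mathbf 1_D$ in $L^1$, the first estimate follows. If $\alpha_M>H$, then $j_M=j_+$ and the same argument applies in $G$.

Let $\alpha_M\le H$, so that $u^-(H)\le a$. Let $v$ minimize $E_h$ over
\[
\mathcal K=\{v\in H^1(\Omega):\ u^-(H)\le v\le K\text{ in }\Omega,\ v=K\text{ in }D\}.
\]
Comparison with the constant $K$ gives $\eps^2\int_\Omega|\nabla v|^2\dx\le M$.

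The potential $hs^2/2-F(s)$ increases for $s\ge K$. So for bounded $0\le\phi\in H^1(\Omega)$ and $t>0$,
\[
E_h(v)\le E_h(\min\{v+t\phi,K\})\le E_h(v+t\phi).
\]
Thus $v$ is a weak supersolution of \eqref{main}. Since $u_0\le v$, the comparison principle gives $w\le v$, and hence $P(h,w)\le P(h,v)$.

The potential is nonincreasing on $[0,u^-(H)]$, where $g\ge H\ge h$. So for $0\le\phi\in C_c^\infty(G)$ and small $t>0$,
\[
E_h(v)\le E_h(\max\{v-t\phi,u^-(H)\})\le E_h(v-t\phi).
\]
Therefore $v$ solves the differential equation in $G$.

Fix $\zeta\in C_c^\infty(G)$ with $0\le\zeta\le1$, and let $\tilde v=v-\zeta(v-a)_+\in\mathcal K$. On $\{v>a\}$,
\[
|\nabla\tilde v|^2\le(1-\zeta)|\nabla v|^2+2K|\nabla v||\nabla\zeta|+K^2|\nabla\zeta|^2 .
\]
Also $\int_{\tilde v}^v(f(t)-ht)\dt=\zeta W(h,v)$ wherever $\zeta\in\{0,1\}$. Hence $E_h(v)\le E_h(\tilde v)$ implies
\[
\int_G\zeta W(h,v)\dx\ge\frac{\eps^2}2\int_{\{v>a\}}\zeta|\nabla v|^2\dx-M|\{0<\zeta<1\}|-O(\eps).
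\]
Multiply \eqref{calib} by $\zeta$, integrate, and use this inequality together with Lemma \ref{test}. The terms containing $|\nabla v|^2$ cancel, and we obtain
\[
\int_G\zeta P(h,v)\dx\le j_M\int_G\zeta\dx+M|\{0<\zeta<1\}|+O(\eps).
\]
Let $\eps\to0$, and then let the set $\{\zeta=1\}$ exhaust $G$.
\end{proof}

For the lower bound, let $\alpha_+$ be a maximizer in \eqref{jplus}. By the discussion following \eqref{der}, $\alpha_+\ne g(s_2)$, and so $g'(u^+(\alpha_+))<0$. Fix nonempty smooth open sets $D_1\subset\subset D_2\subset\subset D$. The next proposition does not require (A).

\begin{proposition}\label{lower}
Let $\Omega'$ be a connected open set with $D\subset\Omega'\subset\Omega$, and let $G_1\subset\Omega'\setminus\overline D$ be compact. Let $\alpha\in[0,H]$, $0<s<u^+(\alpha_+)$ and $0<s'<u_M(\alpha)$. The following holds for all large $\lambda$. If $h\in U$ satisfies $h=\alpha_+\mathbf 1_{D_1}$ in $D$ and $h\le\alpha$ in $\Omega'\setminus D$, then every $w\in\omega(h)$ satisfies $w\ge s$ in $D_2$ and $w\ge s'$ in $G_1$.
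\end{proposition}
\begin{proof}
Increasing $s$, we may assume that $g(s)>\alpha_+$. Let $\varphi$ and $\psi$ be given by Lemma \ref{bump} for the pairs $(0,s)$ and $(\alpha,s')$. Both have maximum less than $r_0$.

We first compare $u$ with an ordinary differential equation. Suppose that $h\le\beta$ in a ball of radius $\delta$ about $x_0$ contained in $D$, where $\beta\in\{0,\alpha_+\}$. Let $\xi'=f(\xi)-\beta\xi$, $\xi(0)=s_2$. Then $\xi(t)\to u^+(\beta)$. In this ball $z=\xi-u$ satisfies $z_t-\eps^2\Delta z\le\Lambda|z|$, $z\le K$ and $z(0)\le0$, where $\Lambda=1+\max_{[0,K]}|f'|$. Comparison with $K\delta^{-2}e^{\Lambda t}(|x-x_0|^2+2N\eps^2t)$ gives
\[
u(x_0,t)\ge\xi(t)-2NK\delta^{-2}\eps^2te^{\Lambda t}.
\]
Apply this with $\beta=\alpha_+$ on $\overline{D_2}$, and with $\beta=0$ on a fixed neighborhood $Z\subset\subset D\setminus\overline{D_1}$ of $\partial D_2$. Choosing first $T$ large and then $\eps$ small, we get
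\[
u(T)\ge s\ \text{ on }\overline{D_2},\qquad u(T)\ge\max\{\max\varphi,\max\psi\}\ \text{ on }Z.
\]
For $y\in\partial D_2$, the subsolutions $\varphi_y$ and $\psi_y$ are supported in $Z$. So they stay below $u(t)$ for all $t\ge T$. In particular $u\ge s$ on $\partial D_2\times[T,\infty)$. The constant $s$ is a subsolution in $D_2$, and hence $u\ge s$ in $D_2\times[T,\infty)$. It follows that $w\ge s$ in $D_2$, that $w$ is positive, and that $w\ge\psi_y$ for $y\in\partial D_2$.

Choose a compact path-connected subset of $\Omega'$ containing $G_1\cup\overline{D_2}$. From $x\in G_1$, follow a path in this set until it first meets $\overline{D_2}$. The distance of this path from $\partial\Omega'\cup\overline{D_1}$ has a positive lower bound independent of $x$. So for small $\eps$ all its points are admissible for $\psi$. Lemma \ref{slide} gives $w(x)\ge\psi(0)>s'$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T4}.}
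Since $|\partial D|=0$, Proposition \ref{upper} gives the upper bound in \eqref{limit}. For the lower bound take $\Omega'=\Omega$ and $h=\alpha_+\mathbf 1_{D_1}+\alpha\mathbf 1_{\Omega\setminus D}$ in Proposition \ref{lower}. Then
\[
\liminf_{\lambda\to\infty}V_\lambda\ge P(\alpha_+,s)|D_1|+\alpha s'|G_1|-C(\alpha)|G|.
\]
Let $s\uparrow u^+(\alpha_+)$ and $s'\uparrow u_M(\alpha)$, let $D_1$ and $G_1$ exhaust $D$ and $G$, and take the supremum over $\alpha$. This proves \eqref{limit}.

For the second assertion choose $w_\lambda\in\omega(h_\lambda)$ with $J(h_\lambda,w_\lambda)=J_\infty(h_\lambda)$. By \eqref{limit} and Proposition \ref{upper}, the integrals of $P(h_\lambda,w_\lambda)$ over $D$ and $G$ tend to $j_+|D|$ and $j_M|G|$. For $0<\delta<B_2$, the cost
\[
C(\alpha)-\delta(\alpha-\alpha_0)^2+\delta\alpha_0^2=(B_1+2\delta\alpha_0)\alpha+(B_2-\delta)\alpha^2
\]
still satisfies (A). Applying Proposition \ref{upper} to this cost, we find
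\[
\limsup_{\lambda\to\infty}\int_G(h_\lambda-\alpha_0)^2\dx\le|G|\sup_{0\le\alpha\le H}\Big[(\alpha-\alpha_0)^2-\frac{j_M-P(\alpha,u_M(\alpha))}\delta\Big].
\]
The right side tends to zero with $\delta$, because all maximizing sequences converge to $\alpha_0$. The argument on $D$ is the same.\qed

\begin{remark}\label{rErr}
If (A) fails, we may apply Proposition \ref{upper} with $a^2/b$ in place of $B_1$. It follows that every limit point of $V_\lambda$ is at least the right side of \eqref{limit}, and exceeds it by at most $H(a^2/b-B_1)|\Omega\setminus D|$.
\end{remark}

\section{Striped controls}\label{s6}
\noindent Let $B_1=B_2=0$. The numbers $\sigma_-=-ag'(a)$ and $\sigma_+=-bg'(b)$ are the recovery rates of the two Maxwell states. We will use the fact that, when $\sigma_->\sigma_+$, a small oscillation of the effort favors the high state. Below, $\langle\cdot\rangle$ denotes the mean over $Q_0=(0,\pi)^N$.

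\begin{lemma}\label{cell}
There are $c,K,H$ satisfying {\rm(M)}, and a smooth even $2\pi$-periodic function $k=k(x_1)$ with values in $(0,H)$, with the following property. The functional
\[
\mathcal E(v)=\big\langle\tfrac12|\nabla v|^2+\tfrac12kv^2-F(v)\big\rangle,\qquad v\in H^1(Q_0),\quad0\le v\le r_0,
\]
has a unique minimizer $v^*$. This minimizer is a smooth even $2\pi$-periodic function of $x_1$, and $\langle kv^*\rangle>j_M$.
\end{lemma}
\begin{proof}
{\bf The parameters.} Let $\kappa=cK$. Since $K(1-g(s))=s+\kappa s/(1+s^2)$, the numbers $a$, $b$ and $\ell=K(1-\alpha_M)$ depend only on $\kappa$. At a root of $g=\alpha_M$ we have $-Ksg'(s)=\ell-2\kappa s^3/(1+s^2)^2$. From $a<\sqrt3$ we get $a\le4\ell/\kappa$, and we know that $\sqrt3<b<\ell$. Therefore
\[
\frac{K(\sigma_--\sigma_+)}{2\kappa}=\frac{b^3}{(1+b^2)^2}-\frac{a^3}{(1+a^2)^2}\ge\frac9{16\ell}-\frac{64\ell^3}{\kappa^3}.
\]
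By \eqref{ell} this is positive for large $\kappa$. Fix such a $\kappa$, and put
\[
A_\pm=1+\sigma_\pm,\qquad\gamma=\frac{a^2}{4(b^2-a^2)}\Big(\frac1{A_+}-\frac1{A_-}\Big),\qquad Y=b\gamma+\frac{\alpha_M}{\sigma_+}\Big(\frac{b^2f''(b)}{4A_+^2}-b\gamma\Big).
\]
As $K\downarrow\ell$ with $c=\kappa/K$, we have $\alpha_M\downarrow0$, the numbers $\sigma_+$ and $\gamma$ have positive limits, and $f''(b)$ stays bounded. Fix $K>\ell$ so close to $\ell$ that $Y>0$ and $\alpha_M<\sigma_+$. Then fix $H\in(\alpha_M,1)$ with $Ha<\alpha_Mb$. Since $R(b)=b(1-\alpha_M/\sigma_+)>0$, the concave function $\alpha u^+(\alpha)$ increases on $[0,\alpha_M]$. Hence $j_M=\alpha_Mb$.

\smallskip
\noindent{\bf The two branches.} Let
\[
k=\alpha_M+\tau\cos x_1+\beta\tau^2,\qquad\beta=\frac1{2A_+}+\gamma .
\]
For small $\tau$ we have $0<k<H$. The operators $-\Delta+\sigma_\pm$ are invertible on the torus $\mathbb R^N/2\pi\mathbb Z^N$. So $-\Delta v=f(v)-kv$ has exactly one periodic solution $v^+$ uniformly close to $b$ and exactly one, $v^-$, close to $a$. They are smooth in $\tau$. By uniqueness they are even and depend only on $x_1$. With $z_+=b$ and $z_-=a$,
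\[
v^\pm=z_\pm-\tau\frac{z_\pm}{A_\pm}\cos x_1+\tau^2v_2^\pm+O(\tau^3).
\]
Since $v^\pm$ are critical points of $\mathcal E$,
\[
\frac{\mathrm d}{\mathrm d\tau}\mathcal E(v^\pm)=\tfrac12\big\langle(\cos x_1+2\beta\tau)(v^\pm)^2\big\rangle=\tau z_\pm^2\Big(\beta-\frac1{2A_\pm}\Big)+O(\tau^2).
\]
The two energies agree at $\tau=0$ by the equal area rule. So, for small $\tau\ne0$,
\[
\mathcal E(v^+)-\mathcal E(v^-)=-\tfrac12(b^2-a^2)\gamma\tau^2+O(\tau^3)<0 .
\]

Any minimizer of $\mathcal E$ solves the Neumann problem in $Q_0$, and extends by reflection to a periodic solution. At $\tau=0$ the only minimizers are $a$ and $b$, by \eqref{area}. By elliptic estimates, minimizers for small $\tau$ are uniformly close to one of these constants, and so they coincide with $v^+$ or $v^-$. Hence $v^*=v^+$ is the unique minimizer for small $\tau\ne0$.

\smallskip
\noindent{\bf The yield.} We have
\begin{align*}
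\langle kv^+\rangle&=\alpha_Mb+\tau^2\big(b\gamma+\alpha_M\langle v_2^+\rangle\big)+O(\tau^3),\\
\langle f(v^+)\rangle&=\alpha_Mb+\tau^2\Big((\alpha_M-\sigma_+)\langle v_2^+\rangle+\frac{b^2f''(b)}{4A_+^2}\Big)+O(\tau^3).
\end{align*}
These two means are equal, as we see by integrating the equation. This determines $\langle v_2^+\rangle$ and gives $\langle kv^+\rangle=j_M+Y\tau^2+O(\tau^3)$, which exceeds $j_M$ for small $\tau\ne0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T5}.}
Take $c,K,H,k,v^*$ from Lemma \ref{cell}. For even $n$, let $O=(0,n\pi)^N$, and let $\varphi$ minimize
\[
\int_O\big(\tfrac12|\nabla\varphi|^2+\tfrac12k\varphi^2-F(\varphi)\big)\dx\qquad\text{over }\varphi\in H^1_0(O),\ 0\le\varphi\le r_0 .
\]
Then $\varphi\in C(\overline O)$ solves $-\Delta\varphi=f(\varphi)-k\varphi$, and $\max\varphi<r_0$. Comparison with a cutoff of $v^*$ shows that its energy is at most $\mathcal E(v^*)|O|+Mn^{N-1}$, with $M$ independent of $n$.

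The cube $O$ consists of $n^N$ reflected copies of $Q_0$. On each of them the mean energy of $\varphi$ is at least $\mathcal E(v^*)$. Given $\delta>0$, compactness and the uniqueness of $v^*$ provide $\delta'>0$ such that the mean energy is at least $\mathcal E(v^*)+\delta'$ on every copy where $\|\varphi-v^*\|_{L^2}\ge\delta$. The proportion of these copies therefore tends to zero as $n\to\infty$. Hence we can fix $n$ so that
\[
j:=\frac1{|O|}\int_Ok\varphi\dx>j_M .
\]

Let $Q_1,\dots,Q_l\subset G$ be disjoint closed cubes with edges parallel to the axes. Define $h=\alpha_+$ in $D_1$, $h(x)=k(x_1/\eps)$ in each $Q_i$, and $h=0$ elsewhere. Since $N\ge2$, the set $\Omega'=\Omega\setminus\bigcup_iQ_i$ is connected. Apply Proposition \ref{lower} with $\alpha=0$, any $s\in(0,u^+(\alpha_+))$, and $s'=\max\varphi$. For small $\eps$, every $w\in\omega(h)$ satisfies $w\ge s$ in $D_1$, and $w\ge\max\varphi$ on any prescribed compact subset of $G\setminus\bigcup_iQ_i$. For this subset we take a union of thin closed slabs, one for each $i$, parallel and close to a face of $Q_i$ orthogonal to the $x_2$ axis, and slightly wider than that face.

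Let $y\in n\pi\eps\mathbb Z^N$ be such that $y+\eps O\subset Q_i$. Translate this small cube in the $x_2$ direction until it lies in the slab, where the corresponding translate of $\varphi_y$ is below $w$. Along the way $h(x)$ equals either $0$ or $k(x_1/\eps)=k((x_1-y_1)/\eps)$, so all the intermediate positions are admissible. Lemma \ref{slide} gives $w\ge\varphi_y$. These small cubes are disjoint, and they fill $Q_i$ up to a set whose measure tends to zero with $\eps$. Consequently
\[
\liminf_{\lambda\to\infty}V_\lambda\ge\alpha_+s|D_1|+j\sum_{i=1}^l|Q_i| .
\]
Let $s\uparrow u^+(\alpha_+)$, let $D_1$ exhaust $D$, and let the cubes exhaust $G$ in measure. We obtain $\liminf_{\lambda\to\infty}V_\lambda\ge j_+|D|+j|\Omega\setminus D|$ with $j>j_M$.\qed

\begin{thebibliography}{99}
\bibitem{Am} H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, \emph{SIAM Rev.} 18 (1976), 620--709.
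\bibitem{AW} D. G. Aronson and H. F. Weinberger, Multidimensional nonlinear diffusion arising in population genetics, \emph{Adv. Math.} 30 (1978), 33--76.
\bibitem{BB} L. A. K. Barnett and M. L. Baskett, Marine reserves can enhance ecological resilience, \emph{Ecol. Lett.} 18 (2015), 1301--1310.
\bibitem{BCS} A. Bressan, M. T. Chiri and N. Salehi, On the optimal control of propagation fronts, \emph{Math. Models Methods Appl. Sci.} 32 (2022), 1109--1140.
\bibitem{CGM} A. Ca\~nada, J. L. G\'amez and J. A. Montero, Study of an optimal control problem for diffusive nonlinear elliptic equations of logistic type, \emph{SIAM J. Control Optim.} 36 (1998), 1171--1189.
\bibitem{CS} Ph. Cl\'ement and G. Sweers, Existence and multiplicity results for a semilinear elliptic eigenvalue problem, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 14 (1987), 97--121.
\bibitem{DL} W. Ding and S. Lenhart, Optimal harvesting of a spatially explicit fishery model, \emph{Nat. Resour. Model.} 22 (2009), 173--211.
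\bibitem{DPS} K. Du, R. Peng and N. Sun, The role of protection zone on species spreading governed by a reaction-diffusion model with strong Allee effect, \emph{J. Differential Equations} 266 (2019), 7327--7356.
\bibitem{FM} P. C. Fife and J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, \emph{Arch. Rational Mech. Anal.} 65 (1977), 335--361.
\bibitem{He} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{KMR} Z. Kobeissi, I. Mazari-Fouquer and D. Ruiz-Balet, The tragedy of the commons: a mean-field game approach to the reversal of travelling waves, arXiv:2303.01365.
\bibitem{LAW} D. Ludwig, D. G. Aronson and H. F. Weinberger, Spatial patterning of the spruce budworm, \emph{J. Math. Biol.} 8 (1979), 217--258.
\bibitem{MAS} M. Mallick, Ardra A and S. Sasi, Optimal harvesting for a logistic model with grazing, arXiv:2401.07264.
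\bibitem{May} R. M. May, Thresholds and breakpoints in ecosystems with a multiplicity of stable states, \emph{Nature} 269 (1977), 471--477.
\bibitem{MR} I. Mazari and D. Ruiz-Balet, Spatial ecology, optimal control and game theoretical fishing problems, arXiv:2203.11844.
\bibitem{Neu} M. G. Neubert, Marine reserves and optimal harvesting, \emph{Ecol. Lett.} 6 (2003), 843--849.
\bibitem{NM} I. Noy-Meir, Stability of grazing systems: an application of predator-prey graphs, \emph{J. Ecol.} 63 (1975), 459--481.
\bibitem{St} M. Struwe, \emph{Variational Methods}, 4th ed., Springer, 2008.
\bibitem{TM} N. Takashina and A. Mougi, Effects of marine protected areas on overfished fishing stocks with multiple stable states, \emph{J. Theoret. Biol.} 341 (2014), 64--70.
\bibitem{LNS} I. A. van de Leemput, E. H. van Nes and M. Scheffer, Resilience of alternative states in spatially extended ecosystems, \emph{PLoS ONE} 10 (2015), e0116859.
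\end{thebibliography}
\end{document}
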